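\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ab}{\mathbf a}
\newcommand{\eb}{\mathbf e}
\newcommand{\fb}{\mathbf f}
\newcommand{\gb}{\mathbf g}
\newcommand{\nb}{\mathbf n}
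\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\db}{\boldsymbol\delta}
\newcommand{\Gb}{\boldsymbol\Gamma}

\title{Sharp Robustness Guarantees for Adversarial Training of\\ Halfspaces with Noise: The Tail of the Loss Sets the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case robust error of adversarial training for halfspaces under agnostic label noise, as a function of the convex loss, the $\ell_p$ threat model and the dimension. Let $\opt$ be the smallest robust error of a halfspace, and let the inputs be isotropic and log-concave. For the cross-entropy and hinge losses, the answer in high dimension is $\tilde\Theta(\opt^{3/4})$ for every $p\ne2$ and $\tilde\Theta(\opt)$ for $p=2$. The previous bounds were $\tilde O(d^{1/4}\sqrt{\opt}+d^{1/2}\opt)$ for $p=\infty$ and $\tilde O(\sqrt{\opt})$ for $p=2$. The exponent $3/4$ cannot be improved even with Gaussian inputs, infinite data, early stopping and weight decay, and on our hard instance adversarial training is polynomially less robust than standard training. The cause is the speed at which the loss flattens on correctly classified points. With one fixed convex loss that flattens slowly, the unmodified algorithm reaches robust error $O(\opt\log(1/\opt))+\epsilon$ in polynomial time, for every norm and radius and with a dimension-free constant. This rate is optimal for convex losses.
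\end{abstract}

\section{Introduction}

Accurate classifiers can often be fooled by small changes to their inputs \citep{szegedy}. The standard defense is adversarial training, which runs gradient descent on worst-case perturbations of the examples \citep{madry}. We ask how close this method comes to the best robust classifier when nothing is assumed about the labels, and we answer the question for halfspaces through the origin.

Let $\cD$ be a distribution on $\R^d\times\{\pm1\}$, where $d\ge2$. Let $\Delta\subset\R^d$ be a compact, convex and symmetric set of perturbations, and put $h(\wb)=\max_{\db\in\Delta}\wb^\top\db$. For the $\ell_p$ ball of radius $r$ we have $h(\wb)=r\|\wb\|_q$, where $1/p+1/q=1$. The robust error of a halfspace and its optimal value are
\[
\err(\wb)=\PP\big[\exists\,\db\in\Delta:\ y\wb^\top(\xb+\db)\le0\big]=\PP\big[y\wb^\top\xb\le h(\wb)\big],
\qquad \opt=\min_{\wb}\err(\wb).
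\]
We write $\opt_0\le\opt$ for the optimal error without perturbations. For a convex nonincreasing loss $\ell$, adversarial training minimizes
\begin{equation}\label{eq:L}
L(\wb)=\E\max_{\db\in\Delta}\ell\big(y\wb^\top(\xb+\db)\big)=\E\,\ell\big(y\wb^\top\xb-h(\wb)\big).
\end{equation}

\citet{zfg} gave the first agnostic guarantees for this method. For bounded inputs with the anti-concentration properties of log-concave distributions, they showed that the cross-entropy loss achieves robust error $\tilde O(\sqrt\opt)$ for $p=2$ and $\tilde O(d^{1/4}\sqrt\opt+d^{1/2}\opt)$ for $p=\infty$. To obtain a linear dependence on $\opt$, they changed to a nonconvex loss with a projection step and restricted the radius and the noise rate. This gave $O(\opt)$ for $p=2$ and $O(d^{1/4}\opt)$ for $p=\infty$. Their results leave open what the standard algorithm really achieves, and whether the square root, the dimension factors or the nonconvexity are needed.

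We settle these questions. To each loss we attach a function $\omega$ that depends only on the slope of the loss at positive margins and satisfies $s\lesssim\omega(s)\lesssim\sqrt s$ for small $s$. Consider isotropic log-concave inputs and $\ell_p$ perturbations, with $\opt_0\le\eta$ and $\opt\lesssim\beta$ for some $\eta\le\beta$. We prove that the worst-case robust error of adversarial training is
\begin{equation}\label{eq:rate}
\beta+s+\min\Big\{\sqrt{\beta\,\omega(s)},\ \ d^{|1/2-1/p|}\,\beta\,\omega(s)\Big\},\qquad s=\eta\log(1/\eta),
\end{equation}
up to constant factors in front and in the argument of $\omega$. Our contributions are the following; see also Table~\ref{tab}.

\begin{enumerate}
\item \textbf{The exact rate of the standard algorithm.} For the cross-entropy and hinge losses, $\omega(s)\asymp\sqrt s$. The robust error is then $O(\opt^{3/4}\log^{1/4}(1/\opt))$ for every $\Delta$ and every $d$. For each $p\neq2$ this is attained in high dimension, at all times during training.
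\item \textbf{A convex loss with near-linear error.} The loss that equals $-z$ for $z\le0$ and $2-2\sqrt{1+z}$ for $z\ge0$ has $\omega(s)\asymp s$. With it, the last iterate of adversarial training has robust error $O(\opt+\opt_0\log(1/\opt_0)+\epsilon)$ after polynomially many steps. No projection, localization or knowledge of the noise rate is used.
\item \textbf{The exact rate without log-concavity.} Under anti-concentration, anti-anti-concentration and exponential tails alone, the worst-case robust error is $\beta+\omega(s)$. The guarantee for the loss in item 2 is unchanged.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Loss & $\omega(s)$ & Log-concave, $p\ne2$ & Assumption~\ref{ass:x} only\\
\midrule
cross-entropy, hinge & $s^{1/2}$ & $\opt^{3/4}\Lambda^{1/4}$ & $(\opt\,\Lambda)^{1/2}$\\
$-\ell'(z)=(1+z_+)^{-a}$, $1<a<2$ & $s^{1/a}$ & $\opt^{1/2}(\opt\,\Lambda)^{1/(2a)}$ & $(\opt\,\Lambda)^{1/a}$\\
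$\ell(z)=z_-/e+1/\log(e+z_+)$ & $s\log^2(1/s)$ & $\opt\,\Lambda^{3/2}$ & $\opt\,\Lambda^3$\\
$-\ell'(z)=(1+z_+)^{-a}$, $0<a<1$ & $s$ & $\opt\,\Lambda$ & $\opt\,\Lambda$\\
\bottomrule
\end{tabular}
\caption{Worst-case robust error of adversarial training over all dimensions, with $\Lambda=\log(1/\opt)$. Every entry is tight up to constants. For isotropic log-concave inputs and $p=2$, every loss gives $\opt\,\Lambda$.}\label{tab}
\end{table}

\subsection{Additional Related Work}

On separable data, adversarial training of halfspaces was analyzed by \citet{charles} and \citet{lifang}. \citet{javanmard} and \citet{taheri} computed its asymptotic error in specific Gaussian models, and \citet{litelgarsky} bounded the adversarial convex risk of shallow networks. \citet{bao} showed that convex losses are not calibrated for robust linear classification. Other algorithms for robust halfspaces were given by \citet{montasser} under random classification noise and by \citet{dkman} in the distribution-free agnostic setting. \citet{langevasilyan} and \citet{lmv} built robust agnostic learners for log-concave families from polynomial regression, with degree growing in $1/\epsilon$. Our subject is adversarial training itself, and our lower bounds concern only this method.

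Without perturbations, error $O(\opt_0)$ under log-concave inputs is achievable by localization \citep{abl} and by nonconvex SGD \citep{dktz}; see \citet{dkma} and \citet{zheng} for halfspaces with a bias. For convex losses, \citet{fcg} proved an $\tilde O(\sqrt{\opt_0})$ upper bound and \citet{dktz} proved an $\Omega(\opt_0\log(1/\opt_0))$ lower bound. The closest work in technique is that of \citet{jaakk}, also without perturbations. They showed that logistic regression can have error $\Omega(\sqrt{\opt_0})$, that it has error $\tilde O(\opt_0)$ if the density is radially Lipschitz, and that a second phase with the perceptron loss gives $O(\opt_0\log(1/\opt_0))$. We take from them the idea that irregularity of the density near the decision boundary biases a convex minimizer, and our Theorem~\ref{thm:lower2} extends their lower bound to general losses. The last term of \eqref{eq:rate} vanishes without perturbations and has no counterpart in these works.

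Our hard instances flip labels in a distant sector, as in \citet{dktz}, and use one strong feature and many weak ones, as in \citet{tsipras}. \citet{clarysse} showed that adversarial training can hurt robust accuracy when samples are few, whereas the effect found here persists with infinite data. Losses with polynomial tails have been studied for their implicit bias \citep{jdst,wang}. A convex loss that is unbounded below was used against symmetric label noise by \citet{vanrooyen}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $z_\pm=\max\{\pm z,0\}$. The Euclidean radius of $\Delta$ is $D=\max_{\|\ab\|=1}h(\ab)$, so $h$ is $D$-Lipschitz. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the loss and on the parameter $U$ of Assumption~\ref{ass:x}. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants, and $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ also hide logarithms.

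\subsection{Paper Organization}

Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conc} lists open questions. The supporting lemmas and the convergence of the algorithm are proved in the appendices.

\section{Adversarial Training with a General Convex Loss}\label{sec:upper}

\begin{assumption}\label{ass:x}
There is $U\ge1$ such that the projection of $\xb$ on any two-dimensional subspace has a density $f$ with
\[
U^{-1}\ind\big(\|\mathbf z\|\le 1/U\big)\le f(\mathbf z)\le Ue^{-\|\mathbf z\|/U}.
\]
\end{assumption}

These are the anti-concentration and anti-anti-concentration conditions of \citet{zfg}, with an exponential tail in place of bounded inputs. Every isotropic log-concave distribution (mean zero, identity covariance) satisfies them with an absolute constant $U$ \citep{lv,klt}.

\begin{assumption}\label{ass:loss}
The loss $\ell:\R\to\R$ is convex, nonincreasing, $1$-Lipschitz and differentiable at $0$. Its negative right derivative $\psi=-\ell'$ satisfies $\psi(0)>0$ and $\psi(z)\to0$ as $z\to\infty$.
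\end{assumption}

Both assumptions are in force throughout. We do not require $\ell$ to be bounded below.

\begin{definition}\label{def:omega}
For $\rho\ge0$ and $s>0$, let
\[
A(\rho)=\int_0^1\psi(\rho z)\,dz,\qquad B(\rho)=\int_0^1z\,\psi(\rho z)\,dz,\qquad
\omega(s)=\sup\{A(\rho):B(\rho)\le s\},
\]
and set $\omega(0)=0$.
\end{definition}

The functions $A$ and $B$ are positive, continuous and nonincreasing, and they tend to $0$. Since $\psi$ is nonincreasing, $B\le A/2$. Since $0\le\psi\le1$, we have $B\ge\int_0^Az\,dz$. Hence
\begin{equation}\label{eq:AB}
2B\le A\le\sqrt{2B},\qquad \min\{2s,\psi(0)\}\le\omega(s)\le\sqrt{2s}.
\end{equation}

\begin{example}\label{ex}
The second column of Table~\ref{tab} follows from $A(\rho)=\rho^{-1}\int_0^\rho\psi$ and $B(\rho)=\rho^{-2}\int_0^\rho z\psi$, which give the following as $\rho\to\infty$.
\begin{enumerate}
\item If $\int_0^\infty z\psi<\infty$, as for the cross-entropy and hinge losses, then $A\asymp\rho^{-1}$ and $B\asymp\rho^{-2}$.
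\item If $\psi(z)=(1+z_+)^{-a}$ with $a\in(0,1)\cup(1,2)$, then $A\asymp\rho^{-\min\{a,1\}}$ and $B\asymp\rho^{-a}$.
\item For the positive loss $z_-/e+1/\log(e+z_+)$, we have $A\asymp\rho^{-1}$ and $B\asymp(\rho\log^2\rho)^{-1}$.
\end{enumerate}
\end{example}

Fix a unit vector $\ub_0$ whose unperturbed error is $\opt_0$. Let $y_0=\sgn(\ub_0^\top\xb)$ and let $N$ be the event $y\ne y_0$. We measure the noise by
\[
s=\opt_0+\sup_{\|\ab\|=1}\E\big[|\ab^\top\xb|\,\ind_N\big].
\]
Truncating $|\ab^\top\xb|$ at $C\log(2/\opt_0)$ shows that $s\lesssim\opt_0\log(2/\opt_0)$. For Gaussian inputs the same argument gives $s\lesssim\opt_0\sqrt{\log(2/\opt_0)}$. Call $\wb$ \emph{$\xi$-stationary} if $L$ has a subgradient of norm at most $\xi$ at $\wb$.

\begin{theorem}\label{thm:upper}
Let $\wb$ be $\xi$-stationary and put $\sigma=s+\xi$.
\begin{enumerate}
\item[(a)] We have $\err(\wb)\lesssim\opt+\omega(C\sigma)$.
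\item[(b)] If the distribution of $\xb$ is isotropic and log-concave, then
\[
\err(\wb)\lesssim\opt+\sigma+\min\Big\{\sqrt{\opt\cdot\omega(C\sigma)},\ D\,\omega(C\sigma)\Big\}.
\]
If $\Delta$ is an $\ell_p$ ball, then $D$ can be replaced by $d^{|1/2-1/p|}\opt$.
\end{enumerate}
\end{theorem}

We apply the theorem to the online form of adversarial training.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1} (Adversarial training). Set $\wb_0=0$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Draw $(\xb_k,y_k)\sim\cD$ and take $\db_k\in\arg\min_{\db\in\Delta}y_k\wb_k^\top\db$.
\item Set $\wb_{k+1}=\wb_k+\alpha\,\psi\big(y_k\wb_k^\top(\xb_k+\db_k)\big)\,y_k(\xb_k+\db_k)$.
\end{enumerate}}}
\end{center}

Its limit as the step size $\alpha$ tends to zero is the gradient flow $\dot\wb(t)\in-\partial L(\wb(t))$ with $\wb(0)=0$.

\begin{theorem}\label{thm:sgd}
Let $\epsilon,\nu\in(0,1)$, $G=D+(\E\|\xb\|^2)^{1/2}$ and $\rho_\epsilon=\min\{\rho\ge1:B(\rho)\le\epsilon\}$. For every $T\ge\rho_\epsilon/\epsilon$, the point $\wb(T)$ is $C\epsilon$-stationary. If $K\ge T^2G^4/(\nu\epsilon^4)$ and $\alpha=T/K$, then with probability at least $1-\nu$ the last iterate $\wb_K$ satisfies the bounds of Theorem~\ref{thm:upper} with $\sigma=s+\epsilon$.
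\end{theorem}

Theorem~\ref{thm:sgd} is proved in Appendix~\ref{app:sgd}. Note that $G\lesssim D+\sqrt d$.

\begin{corollary}\label{cor:sqrt}
Let $\ell(z)=z_-+2-2\sqrt{1+z_+}$. Run Algorithm 1 with $K=\lceil G^4\epsilon^{-10}/\nu\rceil$ and $\alpha=\epsilon^{-3}/K$. With probability at least $1-\nu$,
\[
\err(\wb_K)\lesssim\opt+\opt_0\log(2/\opt_0)+\epsilon .
\]
\end{corollary}

\begin{proof}
Here $\psi(z)=(1+z_+)^{-1/2}$. Thus $B(\rho)\le\rho^{-1/2}$, $\rho_\epsilon\le\epsilon^{-2}$ and $\omega(\sigma)\lesssim\sigma$. Apply Theorem~\ref{thm:sgd} with $T=\epsilon^{-3}$ and use the bound (a).
\end{proof}

The rest of this section proves Theorem~\ref{thm:upper}. The idea is that the attack acts as a penalty on $h$, and the strength of this penalty is the total gradient weight of the examples. Mislabeled points far from the boundary pull the norm $\rho=\|\wb\|$ down with force about $s$. Correctly classified points push it up with force about $B(\rho)$, and their total weight is about $A(\rho)$. At equilibrium the penalty therefore has strength $\omega(s)$. A loss that flattens quickly puts its weight near the boundary, where points have little leverage, so it needs total weight $\sqrt s$ to balance the noise. The resulting penalty is too strong. A loss that flattens slowly needs only total weight $s$.

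To make this precise, let
\[
Q=\psi\big(y\wb^\top\xb-h(\wb)\big)\in[0,1],\qquad M=\E Q,\qquad \cE=\err(\wb).
\]
The convex function $(\wb,b)\mapsto\E\,\ell(y\wb^\top\xb-b)$ is differentiable at $(\wb,h(\wb))$. For $\wb\ne0$ this holds because $y\wb^\top\xb$ has no atoms, and for $\wb=0$ it follows from Assumption~\ref{ass:loss}. By the chain rule, the subgradients of $L$ at $\wb$ are the vectors
\begin{equation}\label{eq:grad}
\gb=-\E[Qy\xb]+M\db,\qquad \db\in\Delta,\quad \wb^\top\db=h(\wb).
\end{equation}
For $\wb\ne0$, write $\wb=\rho\vb$ with $\rho=\|\wb\|$, and put
\[
b=h(\vb),\qquad z=\vb^\top\xb,\qquad m=yz-b,\qquad \bar m=|z|-b,\qquad \bar Q=\psi(\rho\bar m).
\]
Then $Q=\psi(\rho m)$ and $\cE=\PP[m\le0]$. For every vector $\ub$, \eqref{eq:grad} gives
\begin{align}
\E[Qm]&=-\gb^\top\vb,\label{eq:radial}\\
\E\big[Qy(\ub-\vb)^\top\xb\big]&\le M\big(h(\ub)-b\big)+\|\gb\|\,\|\ub-\vb\|.\label{eq:tang}
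\end{align}
Let $W(\vb,\vb')$ be the event that $\vb^\top\xb$ and $\vb'^\top\xb$ have different signs. The next lemma collects what we need from Assumption~\ref{ass:x}. It does not use stationarity.

\begin{lemma}\label{lem:basic}
Let $\vb,\vb',\ab$ be unit vectors and $\rho>0$.
\begin{enumerate}
\item[(i)] $\PP[W(\vb,\vb')]\asymp\|\vb-\vb'\|$ and $\E[|z|\ind_{W(\vb,\vb')}]\lesssim\|\vb-\vb'\|^2$. For every random variable $Z\in[0,1]$, we have $\E[Z|z|]\gtrsim(\E Z)^2$.
\item[(ii)] $\E(yz)_-\le s+C\|\vb-\ub_0\|^2$, and
\[
\|\vb-\ub_0\|+\min\{b,1\}\lesssim\err(\vb)\lesssim\opt_0+\|\vb-\ub_0\|+b.
\]
\item[(iii)] $\E[\bar Q\,\ind(\bar m>0)(1+|\ab^\top\xb|)]\lesssim A(\rho)$ and $\E[\bar Q\bar m_+]\lesssim B(\rho)$. If $b\le1/(4U)$, then also $\E\bar Q\gtrsim b+A(\rho)$ and $\E[\bar Q\bar m_+]\gtrsim B(\rho)$.
\end{enumerate}
\end{lemma}

We always have $m\le\bar m$, with equality when $yz\ge0$ and in particular when $m>0$. Therefore
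\begin{equation}\label{eq:M}
\max\{\psi(0)\cE,\ \E\bar Q\}\le M\le\cE+CA(\rho),\qquad \E[Qm_+]\lesssim B(\rho).
\end{equation}

In the next two lemmas, $\wb$ is $\xi$-stationary, $\sigma=s+\xi$, and $\ub$ is any unit vector with $\err(\ub)\le\beta$. We assume that $\gamma:=\beta+\sigma$ is at most a sufficiently small constant $c_*$. Then $\opt_0\le\beta$, and Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:u}
\|\ub-\ub_0\|+h(\ub)\lesssim\beta .
\end{equation}
The first lemma locates the norm of $\wb$.

\begin{lemma}\label{lem:scale}
We have $\rho>1$. With $\theta=\|\vb-\ub_0\|$,
\[
\theta+b\lesssim\cE\lesssim\beta+\sqrt\sigma,\qquad B(\rho)\lesssim\sigma+\beta^2,\qquad A(\rho)\le\omega(C\sigma)+C\beta .
\]
\end{lemma}

The second shows that, for log-concave inputs, the direction $\vb$ behaves like a least-squares fit to $\ub_0$ with penalty $Mh$.

\begin{lemma}\label{lem:oracle}
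If the distribution of $\xb$ is isotropic and log-concave, then
\begin{equation}\label{eq:oracle}
c\,\theta^2+M\,h(\vb)\le C\gamma^2+M\,h(\ub).
\end{equation}
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:upper}. The proof of Lemma~\ref{lem:oracle} rests on an identity that we also use for the lower bounds. Let $\chi=\psi(\rho(z-b))+\psi(\rho(-z-b))$, which lies in $[\psi(0),2]$. Checking the two values of $y$ gives $Qy=\bar Q\,\sgn(z)+\chi\,(y-\sgn(z))/2$. Also, $(y-\sgn(z))/2=y_0\ind_{W(\vb,\ub_0)}+y\ind_N$. Hence
\begin{equation}\label{eq:decomp}
\E[Qy\xb]=\Gb+\E\big[\chi y_0\xb\,\ind_{W(\vb,\ub_0)}\big]+\E\big[\chi y\xb\,\ind_N\big],\qquad \Gb:=\E\big[\bar Q\,\sgn(z)\,\xb\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\beta=\opt$ and let $\ub$ be a unit vector attaining it. If $\gamma>c_*$, both claims are trivial, by \eqref{eq:AB}. Assume $\gamma\le c_*$ and write $A=A(\rho)$.

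\emph{Part (a).} Since $y\ub^\top\xb-m=y(\ub-\vb)^\top\xb+b$, inequality \eqref{eq:tang} reads
\begin{equation}\label{eq:parta}
\E\big[Q\,(y\ub^\top\xb-m)\big]\le Mh(\ub)+\xi\|\ub-\vb\|.
\end{equation}
Let $F=\{m\le0\}\setminus N$, so that $\PP[F]\ge\cE-\beta\ge0$. On $F$ we have $Q\ge\psi(0)$ and $y=y_0$, so the integrand in \eqref{eq:parta} is at least
\[
Qy_0\ub^\top\xb\ \ge\ \psi(0)|\ub^\top\xb|-2|\ub^\top\xb|\ind_{W(\ub,\ub_0)} .
\]
By Lemma~\ref{lem:basic}(i) and \eqref{eq:u}, the event $F$ contributes at least $c(\cE-\beta)^2-C\beta^2$.

The complement of $F$ is $N\cup\{m>0\}$, and there the integrand is at least $-Q|(\ub-\vb)^\top\xb|$. By the definition of $s$ and Lemma~\ref{lem:basic}(iii), the complement contributes at least $-(s+CA)\|\ub-\vb\|$.

Now $\|\ub-\vb\|\le\theta+C\beta\lesssim\cE$, and $Mh(\ub)\lesssim\beta(\cE+A)$ by \eqref{eq:M}. Using $\beta\le\cE$, we obtain
\[
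\cE^2\lesssim\beta^2+(\sigma+A)\cE+\beta(\cE+A)\lesssim\cE\,(\beta+\sigma+A).
\]
Lemma~\ref{lem:scale} and \eqref{eq:AB} give (a).

\emph{Part (b).} We have $M\gtrsim\cE\gtrsim b$, so $b^2\lesssim Mb$. By Lemma~\ref{lem:basic}(ii), \eqref{eq:oracle} and \eqref{eq:M},
\[
\cE^2\lesssim\beta^2+\theta^2+Mb\lesssim\gamma^2+\beta(\cE+A).
\]
Thus $\cE\lesssim\gamma+\sqrt{\beta A}\lesssim\gamma+\sqrt{\beta\,\omega(C\sigma)}$, which is the first bound.

The second bound follows from (a) unless $D$ is below a small constant, so assume that it is. Since $|h(\ub)-b|\le D(\theta+C\beta)$, we have $b\lesssim\beta+\theta$, and \eqref{eq:oracle} gives $\theta^2\lesssim\gamma^2+MD(\theta+\beta)$. Hence $\theta\lesssim\gamma+MD$ and
\[
\cE\lesssim\beta+\theta\lesssim\gamma+D(\cE+A).
\]
Absorbing the term $D\cE$ gives $\cE\lesssim\gamma+DA\lesssim\gamma+D\,\omega(C\sigma)$.

Finally, on the Euclidean sphere the $\ell_q$ norm varies by a factor of at most $d^{|1/2-1/p|}$. For an $\ell_p$ ball this gives $D\le d^{|1/2-1/p|}h(\ub)\lesssim d^{|1/2-1/p|}\beta$.
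\end{proof}

Inequality \eqref{eq:oracle} suggests a second way to weaken the penalty, which is to keep the cross-entropy loss and train against a smaller perturbation set.

\begin{proposition}\label{prop:radius}
Let $\ell$ be the cross-entropy loss, let $\xb$ be isotropic and log-concave, and suppose $\opt_0>0$. Let $\wb_\tau$ minimize \eqref{eq:L} with $\tau\Delta$ in place of $\Delta$. For some $\tau\in(0,1]$, the robust error of $\wb_\tau$ against the full set $\Delta$ is $O(\opt+s)$.
\end{proposition}

\begin{proof}
Let $\gamma=\opt+s$, which we may assume is at most $c_*$, and let $\ub$ attain $\opt$. The objectives are strictly convex in $\wb$ and jointly continuous in $(\tau,\wb)$. They are bounded below by the objective for $\tau=0$, which is coercive because $\opt_0>0$. So $\wb_\tau$ and its total weight $M_\tau$ are continuous in $\tau$.

If $M_1\le\gamma$, take $\tau=1$ and use $\psi(0)\cE\le M$. Otherwise $\tau M_\tau=\gamma$ for some $\tau\in(0,1)$. Lemma~\ref{lem:oracle}, applied to $\tau\Delta$ and $\ub$, gives $c\theta^2+\gamma h(\vb)\le C\gamma^2+\gamma h(\ub)\lesssim\gamma^2$. Thus $\theta+h(\vb)\lesssim\gamma$, and Lemma~\ref{lem:basic}(ii) finishes the proof.
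\end{proof}

\section{Matching Lower Bounds for Adversarial Training}\label{sec:lower}

Our lower bounds hold with infinite data and along the whole trajectory. In this section $\wb(t)$ is the gradient flow of $L(\wb)+\frac\lambda2\|\wb\|^2$ started at $0$, where the weight decay $\lambda\ge0$ is arbitrary.

\begin{theorem}\label{thm:lower}
For every loss satisfying Assumption~\ref{ass:loss} there are $\beta_0,c>0$ with the following property. Let $d\ge2$, $p\in[1,\infty]$ and $0<\eta\le\beta\le\beta_0$, and put $\bar s=\eta\log(1/\eta)$. There are a distribution $\cD$ with isotropic log-concave marginal and an $\ell_p$ ball $\Delta$ such that $\opt_0\le\eta$, $\opt\le5\beta$, and for all $t,\lambda\ge0$,
\[
\err(\wb(t))\gtrsim\beta+\bar s+\min\Big\{\sqrt{\beta\,\omega(c\bar s)},\ d^{|1/2-1/p|}\beta\,\omega(c\bar s)\Big\}.
\]
The same holds with the standard Gaussian marginal and $\bar s=\eta\sqrt{\log(1/\eta)}$.
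\end{theorem}

\begin{theorem}\label{thm:lower2}
Let $0<\eta\le\beta_0$, $\bar s=\eta\log(1/\eta)$ and $\Delta=\{0\}$. There is a distribution on $\R^2\times\{\pm1\}$, satisfying Assumption~\ref{ass:x} with an absolute $U$, such that $\opt\le\eta$ and $\err(\wb(t))\gtrsim\omega(c\bar s)$ for all $t,\lambda\ge0$.
\end{theorem}

Theorem~\ref{thm:lower} matches Theorem~\ref{thm:upper}(b) and establishes \eqref{eq:rate}. The two lower bounds together match Theorem~\ref{thm:upper}(a).

Both proofs use the same construction. Consider the orthonormal vectors $(1,0,\dots,0)$ and $(0,1,\dots,1)/\sqrt{d-1}$. Name them $\fb_1,\fb_2$ so that $\|\fb_1\|_q\le\|\fb_2\|_q$, and let $V$ be their span. Then
\[
J:=\|\fb_2\|_q/\|\fb_1\|_q=(d-1)^{|1/2-1/p|}\asymp d^{|1/2-1/p|}.
\]
We specify the radius of $\Delta$ by specifying $\kappa=h(\fb_2)$, so that $h(\fb_1)=\kappa/J$. Let
\[
\vb(\phi)=\cos\phi\,\fb_1+\sin\phi\,\fb_2,\qquad \nb(\phi)=-\sin\phi\,\fb_1+\cos\phi\,\fb_2 .
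\]
Since $\fb_1$ and $\fb_2$ have disjoint supports,
\begin{equation}\label{eq:h}
\max\big\{\kappa|\sin\phi|,\ \kappa/(2J)\big\}\le h(\vb(\phi))\le\kappa|\sin\phi|+\kappa/J .
\end{equation}

Let $\mu$ be the density on $V$ proportional to $e^{-\sqrt3\|\cdot\|}$, or the standard Gaussian density in the Gaussian case. Both are isotropic, log-concave and rotation invariant. The projection $\xb_V=x_1\fb_1+x_2\fb_2$ has density $\mu\cdot(1-\zeta\,\sgn(x_1x_2))$, where $\zeta\in[0,1/2]$. The component of $\xb$ in $V^\perp$ is an independent standard Gaussian. We use $\zeta>0$ only when $d=2$, so Assumption~\ref{ass:x} always holds with an absolute $U$.

Let $\ub=\vb(\theta_0)$, where $\theta_0\in[0,1/4]$. The label is $y=\sgn(\ub^\top\xb)$, except that it is flipped to $-1$ on
\[
N=\big\{\xb:\ \|\xb_V\|\ge R,\ \ \xb_V\text{ has polar angle in }[\pi/6,\pi/3]\big\}.
\]
We choose $R$ so that $\PP[N]=\eta$. Then $\opt_0\le\eta$, and the tail of $\mu$ gives $\E[\|\xb_V\|\ind_N]\asymp\bar s$.

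The objective is invariant under permutations of the last $d-1$ coordinates. By uniqueness, a gradient flow started in $V$ stays in $V$. Away from the origin we write it as $\wb=\rho\,\vb(\phi)$ and use the notation of Section~\ref{sec:upper}. Statements about derivatives are meant for almost every $t$.

\begin{lemma}\label{lem:forces}
There is a constant $c_1>0$ such that, with $\bar\rho=\min\{\rho:B(\rho)\le c_1\bar s\}$, the following holds whenever $\phi\in[-\pi/10,\theta_0]$. If $\rho\ge\bar\rho$, then $\dot\rho<0$. Moreover,
\begin{equation}\label{eq:torque}
\rho\dot\phi=\nb^\top\Gb-M\nb^\top\db+X,\qquad c(\theta_0-\phi)-C\bar s\le X\le C(\theta_0-\phi)-c\bar s,
\end{equation}
where $\db$ is as in \eqref{eq:grad}. The constants do not depend on $\zeta$.
\end{lemma}

Write $\bar\omega=\omega(c_1\bar s)=A(\bar\rho)$, so that $A(\rho)\ge\bar\omega$ for $\rho\le\bar\rho$. The next lemma traps the flow in a sector that stays away from $\ub$.

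\begin{lemma}\label{lem:trap}
Let $-\pi/20\le\phi_*\le\phi_1<\theta_0$, with $\theta_0-\phi_*\le1/4$ and $h(\vb(\phi_*))\le\beta$. Suppose that, for $0<\rho\le\bar\rho$, we have $\dot\phi>0$ when $\phi\in[-\pi/10,-\pi/20]$ and $\dot\phi<0$ when $\phi\in[\phi_1,\theta_0]$. Then $\err(\wb(t))\gtrsim\theta_0-\phi_1$ for all $t\ge0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\zeta=0$. The marginal is then isotropic and log-concave, and $\nb^\top\Gb=0$ by reflection symmetry. Suppose first that $J\ge40$. Set
\[
H=\beta+\bar s+\sqrt{\beta\bar\omega},\qquad \theta_0=\max\{H,10/J\},\qquad \kappa=\beta/\theta_0,\qquad \theta_1=\bar s+\kappa(\beta+\bar\omega).
\]
For small $\beta_0$ we have $\theta_0\le1/4$. Since $\kappa\le\min\{1,\sqrt{\beta/\bar\omega}\}$, we have $\theta_1\le H\le\theta_0$. Also $h(\fb_1)=\kappa/J\le\kappa\theta_0/10=\beta/10$, so $h(\ub)\le2\beta$ by \eqref{eq:h}. An isotropic log-concave density on $\R$ is at most $1$ \citep{lv}. Hence $\opt\le\err(\ub)\le\eta+4\beta\le5\beta$.

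The attack turns $\wb$ toward $\fb_1$. Indeed, $\fb_1=\cos\phi\,\vb-\sin\phi\,\nb$, so
\[
\sin\phi\cdot\nb^\top\db=\cos\phi\cdot h(\vb)-\fb_1^\top\db\ \ge\ \kappa|\sin\phi|\cos\phi-\kappa\theta_0/10 .
\]
For $\theta_0/2\le|\phi|\le\pi/10$ we have $|\sin\phi|\ge\theta_0/3$ and $\cos\phi\ge0.9$, and therefore
\begin{equation}\label{eq:attack}
\sgn(\phi)\,\nb^\top\db\ge\kappa/2 .
\end{equation}

We now verify the hypotheses of Lemma~\ref{lem:trap} with $\phi_*=0$ and $\phi_1=\theta_0-c_2\theta_1$, where $c_2\le1/2$ is a small constant. For $\phi\in[-\pi/10,-\pi/20]$, \eqref{eq:torque} and \eqref{eq:attack} give $\rho\dot\phi\ge c-C\bar s>0$. For $\phi\in[\phi_1,\theta_0]$, \eqref{eq:h} gives $\beta/3\le b\le2\beta$. If also $\rho\le\bar\rho$, then $M\ge\E\bar Q\gtrsim\beta+\bar\omega$ by Lemma~\ref{lem:basic}(iii). Thus
\[
\rho\dot\phi\le Cc_2\theta_1-c\bar s-c\kappa(\beta+\bar\omega)=(Cc_2-c)\theta_1<0 .
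\]
Lemma~\ref{lem:trap} yields $\err(\wb(t))\gtrsim\theta_1$. There are two cases.
\begin{itemize}
\item If $\theta_0=H$, then $\theta_1\ge(\bar s^2+\beta^2+\beta\bar\omega)/H\ge H/3$.
\item If $\theta_0=10/J$, then $\theta_1\ge\bar s+J\beta\bar\omega/10$. In this case every unit $\vb\in V$ has $h(\vb)\ge\beta/20$ by \eqref{eq:h}, so Lemma~\ref{lem:basic}(ii) also gives $\err(\wb(t))\gtrsim\beta$.
\end{itemize}
This proves the theorem when $J\ge40$.

When $J<40$, we have $J\beta\bar\omega\le40\beta$, so it is enough to show $\err(\wb(t))\gtrsim\max\{\beta,\bar s\}$. If $\beta<\bar s$, take $\kappa=0$ and $\theta_0=\bar s$. Then $\opt\le\eta$ and $\rho\dot\phi=X$, and Lemma~\ref{lem:trap} applies with $\phi_*=0$ and $\phi_1=(1-c_2)\bar s$. If $\beta\ge\bar s$, take $\kappa=\beta$ and $\theta_0=0$. Then $\opt\le\eta+2\beta$, and every unit $\vb\in V$ has $h(\vb)\ge\beta/80$, so $\err(\wb(t))\gtrsim\beta$.
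\end{proof}

\begin{remark}[Adversarial training can be less robust than standard training]
Take the cross-entropy loss, Gaussian inputs, $p\ne2$, $\beta=\eta$ and $d$ so large that $\theta_0=H$. Adversarial training has robust error $\Omega(\eta^{3/4})$ at all times. Now run the flow on the same data without perturbations or weight decay. It stays in $V$, and by Theorems~\ref{thm:upper}(b) and~\ref{thm:sgd} its unperturbed error is eventually $O(\bar s)$. Its direction $\vb$ then satisfies $\|\vb-\ub\|\lesssim\bar s$ by Lemma~\ref{lem:basic}(i), and $h(\vb)\le h(\ub)+2\kappa\|\vb-\ub\|\lesssim\bar s$. So standard training attains \emph{robust} error $O(\eta\sqrt{\log(1/\eta)})$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Take $d=2$, $\beta=\eta$ and $\kappa=\theta_0=0$. Let $z'=\nb^\top\xb$. By the symmetry of $\mu$,
\[
\nb^\top\Gb=-\zeta\,\E_\mu\big[\bar Q\,|z'|\,\sgn(zz')\,\sgn(x_1x_2)\big].
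\]
In particular $|\nb^\top\Gb|\le C\zeta$. Fix $\zeta>0$ to be a small constant. For $\phi\in[-\pi/10,-\pi/20]$, \eqref{eq:torque} then gives $\rho\dot\phi\ge c-C\zeta-C\bar s>0$.

The signs of $zz'$ and $x_1x_2$ agree outside four sectors of angle $|\phi|$. Since $\mu$ is bounded below on $\{|z|\le1,\ |z'|\le1\}$, we have $\E_\mu[\bar Q|z'|]\gtrsim A(\rho)$. So for $\phi\in[-\pi/10,0]$ and $\rho\le\bar\rho$,
\[
\rho\dot\phi\le-c\zeta\bar\omega+C|\phi| .
\]
This is negative on $[-c_2\bar\omega,0]$ for a small constant $c_2$. Apply Lemma~\ref{lem:trap} with $\phi_*=\phi_1=-c_2\bar\omega$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

We found the worst-case robust error of convex adversarial training for halfspaces with agnostic noise. Label noise makes the method over-regularize, by an amount that is set by the tail of the loss on correctly classified points. Under log-concave inputs this limits the cross-entropy and hinge losses to the exponent $3/4$. A slowly flattening convex loss gives near-linear error for every norm, with no dependence on the dimension.

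The iteration count in Theorem~\ref{thm:sgd} is not optimized. Our results concern halfspaces through the origin, and Assumption~\ref{ass:x} excludes well-separated classes, for which the radius can be much larger than $\opt$. It would be interesting to find the exact rates with a bias term or with separated classes, and to learn whether the tail of the loss plays the same role for neural networks.

\appendix

\section{Proofs for the Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $c_0=1/(4U)$. Apply Assumption~\ref{ass:x} to a plane containing $\vb$ and $\ab$, and integrate out the coordinate orthogonal to $\vb$. This shows that the density of $z$ is at most $C$ everywhere and at least $c$ on $[-2c_0,2c_0]$. It also shows that, for every measurable $\Phi\ge0$,
\begin{equation}\label{eq:env}
\E\big[\Phi(|z|)(1+|\ab^\top\xb|)\big]\lesssim\int_0^\infty\Phi(\tau)e^{-c\tau}\,d\tau .
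\end{equation}

(i) In a plane containing $\vb$ and $\vb'$, the event $W(\vb,\vb')$ is a pair of sectors whose angle is of order $\|\vb-\vb'\|$. On this event $|z|\le|(\vb-\vb')^\top\xb|$. The first two claims follow by integrating in polar coordinates. For the third, choose $\tau\asymp\E Z$ with $\PP[|z|\le\tau]\le\E Z/2$. Then $\E[Z|z|]\ge\tau\,\E Z/2$.

(ii) The event $yz<0$ is contained in $N\cup W(\vb,\ub_0)$. With (i), this gives the first claim, and also
\[
\err(\vb)\le\opt_0+\PP[W(\vb,\ub_0)]+\PP[|z|\le b]\lesssim\opt_0+\|\vb-\ub_0\|+b.
\]
In the other direction, $\PP[W(\vb,\ub_0)]\le\err(\vb)+\opt_0\le2\,\err(\vb)$, and $\min\{b,1\}\lesssim\PP[|z|\le b]\le\err(\vb)$.

(iii) Let $I_k=\int_0^1\tau^k\psi(\rho\tau)\,d\tau$, so that $I_0=A(\rho)$ and $I_1=B(\rho)$. Since $\psi$ is nonincreasing, $\psi(\rho\tau)\le\psi(\rho)\le(k+1)I_k$ for $\tau\ge1$, and $\psi(c_0\rho\tau)\ge\psi(\rho\tau)$ for $\tau\ge0$. Hence, for $k=0,1$,
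\begin{equation}\label{eq:Ik}
\int_0^\infty\tau^k\psi(\rho\tau)e^{-c\tau}\,d\tau\lesssim I_k,\qquad \int_0^{c_0}\tau^k\psi(\rho\tau)\,d\tau\ge c_0^{k+1}I_k .
\end{equation}
The upper bounds follow from \eqref{eq:env} and the first inequality, after shifting the variable by $b$. If $b\le c_0$, then $\bar m$ has density at least $c$ on $[-b,c_0]$. The lower bounds follow from the second inequality and from $\bar Q\ge\psi(0)$ on $\{\bar m\le0\}$. \qed

\subsection{Proof of Lemma~\ref{lem:scale}}

Take $\gb$ as in \eqref{eq:grad} with $\|\gb\|\le\xi$. Its inner product with $\ub$ gives $\E[Qy\ub^\top\xb]\le Mh(\ub)+\xi$. We have $|\ub^\top\xb|=y\ub^\top\xb+2(y\ub^\top\xb)_-$. So Lemma~\ref{lem:basic}(i),(ii) and \eqref{eq:u} give
\[
M^2\lesssim\E\big[Q|\ub^\top\xb|\big]\le Mh(\ub)+\xi+2\,\E(y\ub^\top\xb)_-\lesssim M\beta+\sigma+\beta^2 .
\]
Therefore $\psi(0)\cE\le M\lesssim\beta+\sqrt\sigma$. This step is also valid at $\wb=0$, where $\cE=1$. For small $c_*$ we conclude that $\wb\ne0$. Lemma~\ref{lem:basic}(ii) then gives $\theta+b\lesssim\cE$ and $b\le1/(4U)$.

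Pointwise, we have
\[
\bar Q\bar m_+\le Qm_++(yz)_-,\qquad m_-\le b\,\ind(m\le0)+(yz)_- .
\]
By \eqref{eq:radial}, $\E[Qm_+]\le\E m_-+\xi$. Combining these with Lemma~\ref{lem:basic}(ii),(iii),
\[
B(\rho)\lesssim\E[\bar Q\bar m_+]\le b\,\cE+2\,\E(yz)_-+\xi\lesssim\cE^2+\sigma\lesssim\beta^2+\sigma .
\]
For small $c_*$ this implies $B(\rho)<B(1)$, so $\rho>1$. If $\beta^2\le\sigma$, then $B(\rho)\le C\sigma$, and so $A(\rho)\le\omega(C\sigma)$. Otherwise $A(\rho)\le\sqrt{2B(\rho)}\lesssim\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

We first bound $\Gb$. This is the only step that uses log-concavity. Let $\nb\perp\vb$ be a unit vector, and let $f$ be the log-concave density of $(\vb^\top\xb,\nb^\top\xb)$. Define
\[
f_\pm(\tau)=\int(z')_\pm\,f(\tau,z')\,dz',\qquad F=f_+-f_- .
\]
The integrands are log-concave in $(\tau,z')$, so $f_\pm$ are log-concave by Pr\'ekopa's theorem on marginals. By Assumption~\ref{ass:x}, $f_\pm(\tau)\le Ce^{-c|\tau|}$ everywhere and $f_\pm\ge c$ on $[-2c_0,2c_0]$. A bounded concave function on an interval is Lipschitz on the middle half of that interval. Applying this to $\log f_\pm$ shows that $F$ is $C$-Lipschitz on $[-c_0,c_0]$. Hence
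\[
|F(\tau)-F(-\tau)|\lesssim\tau e^{-c\tau}\qquad\text{for all }\tau\ge0 .
\]
Now
\[
\nb^\top\Gb=\int_0^\infty\psi(\rho(\tau-b))\big(F(\tau)-F(-\tau)\big)\,d\tau,\qquad \vb^\top\Gb=\E\big[\bar Q|z|\big].
\]
Since $\nb$ was arbitrary, \eqref{eq:env}, \eqref{eq:Ik}, \eqref{eq:AB} and Lemma~\ref{lem:scale} give
\[
\|\Gb\|\lesssim\int_0^\infty\psi(\rho(\tau-b))\,\tau e^{-c\tau}\,d\tau\lesssim b^2+bA(\rho)+B(\rho)\lesssim b^2+B(\rho)\lesssim\sigma+\beta^2\le\gamma .
\]

Next, take the inner product of \eqref{eq:decomp} with $\ub-\vb$. The first and third terms are together at least $-(\|\Gb\|+2s)\|\ub-\vb\|$. On $W(\vb,\ub_0)$ we have $-y_0z=|z|$, so
\[
y_0(\ub-\vb)^\top\xb\ge|z|-|\ub^\top\xb|\ind_{W(\ub,\ub_0)} .
\]
Since $\psi(0)\le\chi\le2$, Lemma~\ref{lem:basic}(i) and \eqref{eq:u} show that the second term is at least $c\theta^2-C\beta^2$. Comparing with \eqref{eq:tang} and using $\|\ub-\vb\|\le\theta+C\beta$, we get
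\[
c\theta^2\le C\beta^2+C\gamma(\theta+\beta)+M\big(h(\ub)-h(\vb)\big).
\]
Bounding $C\gamma\theta$ by $c\theta^2/2+C'\gamma^2$ gives \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

We use the following facts about a convex function $L:\R^d\to\R$ \citep[Theorems 3.1 and 3.2]{brezis}. Its gradient flow exists and is unique. The flow is Lipschitz in time and nonexpansive in the initial point, and $L$ does not increase along it. If $|\partial L|$ denotes the least norm of a subgradient, then
\begin{equation}\label{eq:brezis}
|\partial L(\wb(T))|\le|\partial L(\ab)|+\|\wb(0)-\ab\|/T\qquad\text{for all }\ab\in\R^d\text{ and }T>0 .
\end{equation}

\emph{The flow becomes stationary.} Let $\ab$ minimize $L$ over the ball of radius $\rho_\epsilon$. Either $0\in\partial L(\ab)$, or $\ab=\rho_\epsilon\vb$ for a unit vector $\vb$ and $L$ has a subgradient $\gb=-\|\gb\|\vb$ at $\ab$. In the second case, \eqref{eq:radial} and \eqref{eq:M} give $\|\gb\|=\E[Qm]\lesssim B(\rho_\epsilon)\le\epsilon$. By \eqref{eq:brezis}, $\wb(T)$ is $C\epsilon$-stationary. It therefore satisfies the bounds of Theorem~\ref{thm:upper}. We may assume $\opt+s+C\epsilon\le c_*$, and then $\|\wb(T)\|>1$ by Lemma~\ref{lem:scale}.

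\emph{The iterates follow the flow.} Write the update as $\wb_{k+1}=\wb_k-\alpha\hat\gb_k$. Given the past, $\hat\gb_k$ has second moment at most $G^2$, and its mean $\gb_k$ lies in $\partial L(\wb_k)$ by \eqref{eq:grad}. All subgradients of $L$ have norm at most $G$. Let $\eb_k=\wb_k-\wb(k\alpha)$ and $\gb(t)=-\dot\wb(t)$. For almost every $t\in[k\alpha,(k+1)\alpha]$, monotonicity of $\partial L$ gives
\[
\eb_k^\top(\gb_k-\gb(t))\ge(\wb(t)-\wb(k\alpha))^\top(\gb_k-\gb(t))\ge-2\alpha G^2 .
\]
Since $\eb_{k+1}=\eb_k-\int_{k\alpha}^{(k+1)\alpha}(\hat\gb_k-\gb(t))\,dt$, it follows that $\E\|\eb_{k+1}\|^2\le\E\|\eb_k\|^2+8\alpha^2G^2$. Thus $\E\|\eb_K\|^2\le8T^2G^2/K$. By Markov's inequality, $\|\eb_K\|\le3\epsilon^2/G$ with probability at least $1-\nu$.

\emph{The errors are close.} Suppose that $\wb_K$ makes a robust error on $(\xb,y)$. Then either $y\wb(T)^\top\xb\le h(\wb(T))+\epsilon$, or $\|\eb_K\|(\|\xb\|+D)>\epsilon$. The first event has probability at most $\err(\wb(T))+C\epsilon$, because $\|\wb(T)\|>1$. The second has probability at most $3\epsilon$ by Markov's inequality. So $\err(\wb_K)\le\err(\wb(T))+C\epsilon$, and by \eqref{eq:AB} the extra term is absorbed in both bounds. \qed

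\section{Proofs for the Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:forces}}

Let $\phi\in[-\pi/10,\theta_0]$. On $N$, the polar angle of $\xb_V$ exceeds $\phi$ by an amount between $\pi/12$ and $13\pi/30$. So $\vb^\top\xb$ and $\nb^\top\xb$ are both positive and of order $\|\xb_V\|$ there. On $N$ we also have $y=-1$, so $m\le-\vb^\top\xb$ and $Q\ge\psi(0)$. Therefore $\E[Qm_-]\gtrsim\bar s$. By \eqref{eq:radial} and \eqref{eq:M},
\[
\dot\rho=\E[Qm]-\lambda\rho\le CB(\rho)-c\bar s .
\]
For small $c_1$, this is negative when $\rho\ge\bar\rho$.

Weight decay has no angular component, so $\rho\dot\phi=\nb^\top\E[Qy\xb]-M\nb^\top\db$. The identity \eqref{eq:decomp} does not use the optimality of $\ub_0$. We may therefore apply it with $\ub$ in place of $\ub_0$, with $y_0=\sgn(\ub^\top\xb)$ and with the present set $N$. This gives \eqref{eq:torque} with
\[
X=\E\big[\chi\,y_0\,\nb^\top\xb\,\ind_{W(\vb,\ub)}\big]-\E\big[\chi\,\nb^\top\xb\,\ind_N\big].
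\]
The second expectation is of order $\bar s$. For the first, let $\vartheta=\theta_0-\phi\in[0,\pi/4]$, so that $\ub=\cos\vartheta\,\vb+\sin\vartheta\,\nb$. On $W(\vb,\ub)$, the vector $y_0\xb_V$ lies in a sector of angle $\vartheta$ adjacent to $\nb$. Hence $y_0\nb^\top\xb\asymp\|\xb_V\|$ there, and the first expectation is of order $\vartheta$. \qed

\subsection{Proof of Lemma~\ref{lem:trap}}

Let $\vb_*=\vb(\phi_*)$ and $a_0=\E_\mu|x_1|$. For every unit $\ab\in V$ we have $a_0/2\le\E|\ab^\top\xb|\le3a_0/2$. Since $\|\vb_*-\ub\|\le1/4$,
\[
\E[y\vb_*^\top\xb]-h(\vb_*)\ge\frac{a_0}2-\frac{3a_0}8-C\bar s-\beta>0
\]
when $\beta_0$ is small. So the objective has a negative derivative at the origin in the direction $\vb_*$. For small $\epsilon\in(0,\bar\rho)$, its value at $\epsilon\vb_*$ is less than its value at $0$. The flow started at $\epsilon\vb_*$ therefore never visits the origin, and its polar coordinates are locally Lipschitz in time.

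Let $t_1$ be the first time at which $\phi$ leaves $(-\pi/10,\theta_0)$ along this flow. Before $t_1$, Lemma~\ref{lem:forces} keeps $\rho\le\bar\rho$. The hypotheses on $\dot\phi$ then keep $\phi$ in $[-\pi/20,\phi_1]$. Hence $t_1=\infty$, and the flow stays in the closed sector
\[
S=\big\{\rho\,\vb(\phi):\ 0\le\rho\le\bar\rho,\ -\pi/20\le\phi\le\phi_1\big\}.
\]
The flow is nonexpansive in its initial point. Letting $\epsilon\to0$ shows that the flow started at $0$ also stays in $S$.

Finally, $\err(0)=1$. For a nonzero $\rho\vb\in S$, the event $W(\vb,\ub)$ is disjoint from $N$, because $\vb^\top\xb$ and $\ub^\top\xb$ are both positive on $N$. Thus $\vb$ misclassifies all of $W(\vb,\ub)$, which has probability at least $(\theta_0-\phi_1)/(2\pi)$. \qed

\begin{thebibliography}{99}\small
\bibitem[Awasthi et~al.(2017)]{abl} P.~Awasthi, M.-F.~Balcan and P.~M.~Long. The power of localization for efficiently learning linear separators with noise. \emph{Journal of the ACM}, 2017.
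\bibitem[Bao et~al.(2020)]{bao} H.~Bao, C.~Scott and M.~Sugiyama. Calibrated surrogate losses for adversarially robust classification. \emph{COLT}, 2020.
\bibitem[Br\'ezis(1973)]{brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem[Charles et~al.(2019)]{charles} Z.~Charles, S.~Rajput, S.~Wright and D.~Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv preprint, 2019.
\bibitem[Clarysse et~al.(2023)]{clarysse} J.~Clarysse, J.~H\"orrmann and F.~Yang. Why adversarial training can hurt robust accuracy. \emph{ICLR}, 2023.
\bibitem[Diakonikolas et~al.(2020a)]{dkman} I.~Diakonikolas, D.~M.~Kane and P.~Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. \emph{NeurIPS}, 2020.
\bibitem[Diakonikolas et~al.(2020b)]{dktz} I.~Diakonikolas, V.~Kontonis, C.~Tzamos and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. \emph{NeurIPS}, 2020.
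\bibitem[Diakonikolas et~al.(2026)]{dkma} I.~Diakonikolas, D.~M.~Kane and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem[Frei et~al.(2021)]{fcg} S.~Frei, Y.~Cao and Q.~Gu. Agnostic learning of halfspaces with gradient descent via soft margins. \emph{ICML}, 2021.
\bibitem[Javanmard and Soltanolkotabi(2020)]{javanmard} A.~Javanmard and M.~Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213, 2020.
\bibitem[Ji et~al.(2020)]{jdst} Z.~Ji, M.~Dud\'ik, R.~E.~Schapire and M.~Telgarsky. Gradient descent follows the regularization path for general losses. \emph{COLT}, 2020.
\bibitem[Ji et~al.(2022)]{jaakk} Z.~Ji, K.~Ahn, P.~Awasthi, S.~Kale and S.~Karp. Agnostic learnability of halfspaces via logistic loss. \emph{ICML}, 2022. arXiv:2201.13419.
\bibitem[Klivans et~al.(2009)]{klt} A.~R.~Klivans, P.~M.~Long and A.~K.~Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. \emph{RANDOM}, 2009.
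\bibitem[Lange and Vasilyan(2025)]{langevasilyan} J.~Lange and A.~Vasilyan. Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708, 2025.
\bibitem[Lange et~al.(2026)]{lmv} J.~Lange, C.~Marcussen and A.~Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
\bibitem[Li and Telgarsky(2023)]{litelgarsky} J.~D.~Li and M.~Telgarsky. On achieving optimal adversarial test error. arXiv:2306.07544, 2023.
\bibitem[Li et~al.(2020)]{lifang} Y.~Li, E.~X.~Fang, H.~Xu and T.~Zhao. Implicit bias of gradient descent based adversarial training on separable data. \emph{ICLR}, 2020.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem[Madry et~al.(2018)]{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
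\bibitem[Montasser et~al.(2020)]{montasser} O.~Montasser, S.~Goel, I.~Diakonikolas and N.~Srebro. Efficiently learning adversarially robust halfspaces with noise. \emph{ICML}, 2020.
\bibitem[Szegedy et~al.(2014)]{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow and R.~Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem[Taheri et~al.(2020)]{taheri} H.~Taheri, R.~Pedarsani and C.~Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275, 2020.
\bibitem[Tsipras et~al.(2019)]{tsipras} D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner and A.~Madry. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.
\bibitem[van Rooyen et~al.(2015)]{vanrooyen} B.~van Rooyen, A.~K.~Menon and R.~C.~Williamson. Learning with symmetric label noise: The importance of being unhinged. \emph{NeurIPS}, 2015.
\bibitem[Wang et~al.(2022)]{wang} K.~A.~Wang, N.~S.~Chatterji, S.~Haque and T.~Hashimoto. Is importance weighting incompatible with interpolating classifiers? \emph{ICLR}, 2022.
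\bibitem[Zheng(2026)]{zheng} Z.~Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
\bibitem[Zou et~al.(2021)]{zfg} D.~Zou, S.~Frei and Q.~Gu. Provable robustness of adversarial training for learning halfspaces with noise. \emph{ICML}, 2021. arXiv:2104.09437.
\end{thebibliography}

\end{document}
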